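# Sharp Sublinear Rates for Newton Methods Based on the Burer–Monteiro–Zhang Formulation of Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer, Monteiro and Zhang transformed a general semidefinite program into a nonlinear program and proved global convergence of a potential reduction Newton method for it. We show that their theorem cannot be strengthened to give linear convergence. Our results hold for every strictly feasible problem with independent constraints whose solution is unique, strictly complementary, of primal rank at least two, and in general position with respect to the coordinates.

On each such problem, and from every admissible starting point, the method needs between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-1-\gamma})$ iterations to reduce its residual to $\varepsilon$. Here $\gamma=2(1-\sigma)(\zeta-n)$, where $n$ is the matrix order, $\zeta$ the potential parameter and $\sigma$ the Armijo constant. The lower exponent is attained, and the upper exponent is the smallest one valid for all backtracking ratios $\rho$. On the maxcut relaxation of a triangle, the exact exponent is $\log(1/\rho)/\log\frac{\gamma+1/\rho}{\gamma+1}$. On the same class of problems, Newton-type methods that take straight steps in the transformed variables and stay in a wide neighborhood of the central path need $\Omega(\varepsilon^{-1/2})$ iterations, even with centering. A local short-step method attains this bound.

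**Keywords:** semidefinite program, interior-point methods, potential reduction, Cholesky factorization, convergence rate, lower bound.

**AMS subject classification:** 90C22, 90C51, 90C60.

## 1 Introduction

Conventional primal-dual interior-point methods solve a semidefinite program (SDP) to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. Suitable variants converge superlinearly under strict complementarity [8]. Their iterations are expensive, however, and this has motivated reformulations that have no matrix constraint.

In [4], Burer, Monteiro and Zhang replaced the diagonal of the dual slack matrix by the diagonal $w$ of its Cholesky factor, so that positive definiteness becomes $w>0$. In [3], they extended this transformation to general SDPs and wrote the optimality conditions as a system $F(w,y,\lambda)=0$. Their second-order method, Algorithm PR, follows the Newton direction of this system, with an Armijo search on a potential function. They proved that its residuals $F^k$ tend to zero and suggested that it might be useful on problems of moderate size. They gave no rate, and we know of no later rate or lower bound for it.

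The Newton direction of Algorithm PR has no centering term, so the closest earlier results concern primal-dual affine scaling. For linear programming, such methods have polynomial bounds with short steps [11] or with steps controlled by a potential function [10]. For SDP, Muramatsu and Vanderbei [12] gave an example on which several affine-scaling methods fail to reach an optimal solution. Outside SDP, Jarre [7] showed that straight steps can be very inefficient on a function whose only stationary point is its minimizer. These negative results concern specially chosen problems.

In this paper, we prove lower bounds that hold on *every* problem satisfying Assumptions 1–3 below. These assumptions ask for strict feasibility, independent constraints, and a unique, strictly complementary solution of primal rank at least two in general position. We obtain three results.

1. A convergent method whose steps change the linearization of $F$ by $O(\|F\|)$, and whose iterates stay in a wide neighborhood, has $\|F^k\|=\Omega(k^{-2})$. A short-step method started near the solution attains this rate.
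2. Along the uncentered Newton direction, no choice of step-sizes in $(0,1]$ that keeps the iterates interior makes $\sum_k\|F^k\|$ finite. Algorithm PR takes between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-1-\gamma})$ iterations.
3. For each $n\ge3$, there is a problem on which Algorithm PR takes $\Theta(1/\varepsilon)$ iterations from every start, and another on which it takes $\varepsilon^{-E(\gamma)+o(1)}$ from every start, where
$$E(\gamma)\equiv\frac{\log(1/\rho)}{\log\big((\gamma+1/\rho)/(\gamma+1)\big)}\in(1+\rho\gamma,\;1+\gamma).\tag{1}$$

The inclusion in (1) follows by comparing the integrals of $1/x$ and $1/(x+\gamma)$ over $[1,1/\rho]$. For $\zeta=2n$ and fixed $\sigma,\rho$, the worst-case exponent is therefore of order $n$.

The cause is a second-order error, as in the Maratos effect [9]. A Newton step of size $a$ multiplies the vanishing entries of $w$ by about $1-a/2$, as Newton's method does at a double root. The corresponding pivots shrink by $(1-a/2)^2$, while the off-diagonal entries of the same Schur complement shrink by $1-a$. The primal estimate depends on the *ratios* of these quantities. It therefore acquires an error of order $a^2$, however close the iterate is to the solution.

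Section 2 recalls the formulation and constructs analytic coordinates near the solution. Sections 3 and 4 treat path-following methods and Algorithm PR, respectively. Section 5 gives the examples, and Section 6 discusses what remains open.

### 1.1 Notation and terminology

We write $e$ for a vector of ones, $*$ for the entrywise product, and $A\bullet B=\operatorname{tr}(A^TB)$. The operator $\operatorname{diag}$ extracts a diagonal, $\operatorname{Diag}$ forms a diagonal matrix, and $\operatorname{off}$ extracts the strictly lower triangular part. The relation $a_k\asymp b_k$ means that $a_k/b_k$ eventually lies between two positive constants. Constants, including those denoted by $c$ and $c'$, are positive and may change from line to line. They may depend on the problem, the parameters and the run, but not on $k$ or $\varepsilon$.

## 2 The Formulation and Its Local Structure

This section states our assumptions and the facts we need from [3]. It then introduces coordinates in which the optimality system is analytic and nonsingular at the solution.

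### 2.1 The problem and the assumptions

Let $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$, where $m\ge0$ and all matrices are symmetric of order $n$. We consider the pair
$$\max\{C\bullet X:\ \operatorname{diag}(X)\ge d,\ \mathcal A(X)=b,\ X\succeq0\},\tag{P}$$
$$\min\{d^Tz+b^Ty:\ S=\operatorname{Diag}(z)+\mathcal A^*(y)-C\succeq0,\ z\le0\},\tag{D}$$
whose optimal value is denoted by $f^*$.

**Assumption 1:** Both problems are strictly feasible, and the $A_i$ are linearly independent.

**Assumption 2:** The optimal solutions $X^*$ and $(z^*,y^*,S^*)$ are unique and strictly complementary. That is, $r\equiv\operatorname{rank}X^*$ and $s\equiv\operatorname{rank}S^*$ satisfy $r+s=n$, and $\lambda^*\equiv\operatorname{diag}(X^*)-d$ satisfies $\lambda^*-z^*>0$.

**Assumption 3:** The leading $s\times s$ block of $S^*$ is nonsingular, and the trailing $r\times r$ block $Z^*$ of $X^*$ is not diagonal.

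These assumptions are in force throughout. The first is the one made in [3]. A standard form SDP is written as (P) by choosing $d<0$, and for such problems Assumption 2 holds generically [1]. If, in addition, $r\ge2$ and $X^*$ is not a multiple of $I$, then Assumption 3 holds after almost every orthogonal change of basis. Indeed, the determinant of the leading block of $S^*$ and the entry $X^*_{n,n-1}$ are then nonzero analytic functions on each component of the orthogonal group.

### 2.2 The transformation and the algorithm

For each $w>0$ and $y$, there are a unique vector $z$ and a unique lower triangular $L$ with $\operatorname{diag}(L)=w$ such that $S\equiv\operatorname{Diag}(z)+\mathcal A^*(y)-C=LL^T$. For each $\lambda$, there is a unique symmetric $X$, the *primal estimate*, such that $\operatorname{diag}(X)=d+\lambda$ and $L^TXL$ is diagonal [3, Section 2]. For $v=(w,y,\lambda)$, put
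$$f(v)=d^Tz+b^Ty,\qquad F(v)=(F_w,F_y,F_\lambda)=\big(2\operatorname{diag}(L^TXL),\ b-\mathcal A(X),\ -\lambda*z\big).$$
Let $J$ index the $2n$ entries of $F_w$ and $F_\lambda$, and let
$$\mathcal D=\{v:\ w>0,\ \lambda>0,\ z<0,\ F_w>0\}.$$
Given $v^0\in\mathcal D$ and $\zeta>n$, set $f^+=f(v^0)+1$ and $\Xi=\{v\in\mathcal D:f(v)<f^+\}$. The potential function is
$$\mathcal M(v)=\zeta\log\|F\|^2-\sum_{i\in J}\log F_i-\log(f^+-f).$$

**Algorithm PR** [3]. Fix $\sigma,\rho\in(0,1)$. For $k=0,1,\dots$:

1. Solve $F'(v^k)\Delta v^k=-F^k$, where $F^k=F(v^k)$.
2. Take as $\alpha_k$ the largest $a\in\{1,\rho,\rho^2,\dots\}$ that is *acceptable*, meaning that $v^k+a\Delta v^k\in\Xi$ and
$$\mathcal M(v^k+a\Delta v^k)-\mathcal M(v^k)\le\sigma a\,\nabla\mathcal M(v^k)^T\Delta v^k.$$
3. Put $v^{k+1}=v^k+\alpha_k\Delta v^k$.

We abbreviate $\beta=2(\zeta-n)$ and $\gamma=(1-\sigma)\beta$. The next proposition collects Lemma 4.1, Theorem 3.3, inequality (39) and Theorem 4.8 of [3].

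**Proposition 2.1** *The following hold.*

*(a) $F'$ is nonsingular on $\mathcal D$.*

*(b) If $v^k\in\mathcal D$ and $F^k\to0$, then $(X^k,z^k,y^k)$ is bounded and its accumulation points are optimal.*

*(c) In Algorithm PR, $\nabla\mathcal M(v^k)^T\Delta v^k\le-\beta$ and $F^k\to0$.*

### 2.3 Analytic coordinates at the solution

Let $B=\{1,\dots,s\}$ and $N=\{s+1,\dots,n\}$, and split $F_w$ as $(F_B,F_N)$. Write
$$L=\begin{bmatrix}L_1&0\\L_2&U\operatorname{Diag}(w_N)\end{bmatrix},\qquad L_B=\begin{bmatrix}L_1\\L_2\end{bmatrix},\qquad V=\begin{bmatrix}-L_1^{-T}L_2^T\\I\end{bmatrix},$$
where $U$ is unit lower triangular. Note that $V^TL_B=0$. Let $Z$ be the trailing $r\times r$ block of $X$, and let $w_B^*$ be the Cholesky diagonal of the leading block of $S^*$. Our coordinates are $\xi=(u,p,\omega)$, where
$$u=(w_B-w_B^*,\ y-y^*,\ \lambda-\lambda^*),\qquad p=w_N*w_N,\qquad\omega=\operatorname{off}(Z-Z^*).$$

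The Cholesky recursion shows that $L_B$ and $V$ are analytic functions of $u$ alone. With $T=U\operatorname{Diag}(p)U^T$, we have
$$S=L_BL_B^T+\begin{bmatrix}0&0\\0&T\end{bmatrix},\qquad\operatorname{off}(T)=\tau(u),\qquad z=z^\circ(u)+(0,\operatorname{diag}T),\tag{2}$$
where $\tau$ and $z^\circ$ are analytic. From $X=\frac12L^{-T}\operatorname{Diag}(F_w)L^{-1}$ we obtain, for a vector $x$,
$$X=VZV^T+\begin{bmatrix}\frac12L_1^{-T}\operatorname{Diag}(F_B)L_1^{-1}&0\\0&0\end{bmatrix},\qquad U^TZU=\operatorname{Diag}(x),\qquad F_N=2p*x.\tag{3}$$
At $u=0$ we have $S^*=L_BL_B^T$, $\tau=0$ and $z^\circ=z^*$. The columns of $V_*\equiv V(0)$ span the null space of $S^*$. Hence $X^*=V_*Z^*V_*^T$ and $Z^*\succ0$.

We use these relations in three ways.

**(R1)** The equation $\operatorname{diag}(X)=d+\lambda$ fixes $\operatorname{diag}(Z)$ and gives a nonsingular triangular system for $F_B$. Thus $X$, $F_B$ and $F_y$ are analytic functions of $(u,\omega)$, for small $u$ and all $\omega$, and they are affine in $\omega$.

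**(R2)** The triple $(\tau,w_N,\lambda)$ determines $U$ by forward substitution, and then $x$ and $\omega$ by back substitution. These functions are analytic wherever $w_N>0$. They are unchanged when $(\tau,w_N)$ is replaced by $(\tau/\nu,w_N/\sqrt\nu)$ with $\nu>0$.

**(R3)** For $Z\succ0$, the factorization $U^TZU=\operatorname{Diag}(x)$ is unique and analytic in $Z$. Thus $U$ and $x$ are also analytic functions of $(u,\omega)$ near $0$. Their values at $0$ satisfy $x^*>0$ and, by Assumption 3, $U_*\ne I$.

By (R1) and (R3), $F$ is an analytic function of $\xi$ near $0$. The points $v$ with small $\xi$ correspond exactly to the small $\xi$ that satisfy $p>0$ and
$$\Gamma(\xi)\equiv\operatorname{off}\big(U\operatorname{Diag}(p)U^T\big)-\tau(u)=0.$$
The map $\Psi(\xi)=(F,\Gamma)$ acts between spaces of equal dimension, and $\Psi(0)=0$.

The next lemma adapts the nonsingularity argument of Alizadeh, Haeberly and Overton [2]. It is also close to Chua's results on Cholesky weighted centers and the analyticity of their paths [5, 6].

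**Lemma 2.2** *The Jacobian $\Psi'(0)$ is nonsingular.*

**Proof.** Let dots denote derivatives at $0$ along a vector in the kernel. From $\dot F_N=2x^**\dot p=0$ we get $\dot p=0$, and so $\dot T=0$. Differentiating (2), (3) and $V^TL_B=0$ gives
$$\dot SV_*=-S^*\dot V,\qquad\dot X=\dot VZ^*V_*^T+V_*Z^*\dot V^T+V_*\dot ZV_*^T.$$
Therefore $\dot X\bullet\dot S=-2\operatorname{tr}(Z^*\dot V^TS^*\dot V)$.

On the other hand, $\dot\Gamma=0$ gives $\dot S=\operatorname{Diag}(\dot z)+\mathcal A^*(\dot y)$, and $\dot F_y=0$ gives $\mathcal A(\dot X)=0$. By $\dot F_\lambda=0$ and strict complementarity, $\dot\lambda_i=0$ when $\lambda_i^*=0$, and $\dot z_i=0$ when $z_i^*=0$. Hence $\dot X\bullet\dot S=\dot\lambda^T\dot z=0$, and so $S^*\dot V=0$. The last $r$ rows of $\dot V$ vanish, so Assumption 3 yields $\dot V=0$.

We now have $\dot X=V_*\dot ZV_*^T$ and $\dot SV_*=0$. For small $|t|$, the points $X^*+t\dot X$ and $(z^*+t\dot z,y^*+t\dot y)$ are thus feasible and complementary. By uniqueness, $\dot X$, $\dot y$ and $\dot S$ vanish. It follows that $\dot u=0$ and $\dot\omega=0$. ∎

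**Corollary 2.3** *If $v^k\in\mathcal D$ and $F^k\to0$, then $\xi^k\to0$ and*
$$\|F^k\|\asymp\|\xi^k\|\asymp\|X^k-X^*\|+\|z^k-z^*\|+\|y^k-y^*\|.$$
*Moreover, $c\|p^k\|\le f(v^k)-f^*\le c'(\|u^k\|+\|p^k\|)$ for large $k$.*

**Proof.** By Proposition 2.1(b), $(X^k,z^k,y^k)$ converges to the solution. Near $S^*$, both $w_B$ and the Schur complement $T$ are analytic in $S$, and $0<p\le\operatorname{diag}(T)$. Hence $\|\xi^k\|$ is at most a constant times the distance to the solution. The converse holds because $X,z,y$ are analytic in $\xi$. Lemma 2.2 gives $\|F^k\|\asymp\|\xi^k\|$.

The upper bound on $f-f^*$ follows from (2). The lower bound follows from $f-f^*=X^*\bullet S-(\lambda^*)^Tz\ge Z^*\bullet T$. ∎

For a direction $Dv$ at $v$, we write $D\xi$, $Dp$, and so on for the induced directional derivatives. Since $\Gamma$ vanishes identically as a function of $v$,
$$\Psi'(\xi)D\xi=(F'(v)Dv,\ 0),\qquad\text{and hence}\qquad D\xi=O(\|F'(v)Dv\|).\tag{4}$$

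## 3 Path-Following Methods

In this section, we find the best rate available to Newton-type methods that remain in a wide neighborhood of the central path. The second condition in (5) below covers damped and inexact Newton steps toward any target of size $O(\|F^k\|)$. In particular, it covers the usual centering and predictor-corrector steps.

### 3.1 A lower bound

**Theorem 3.1** *Let $v^k\in\mathcal D$ and $F^k\to0$. Suppose that, for all $k$,*
$$F_w^k\ge c\|F^k\|e\qquad\text{and}\qquad\|F'(v^k)(v^{k+1}-v^k)\|\le c'\|F^k\|.\tag{5}$$
*Then both $\|F^k\|$ and $f(v^k)-f^*$ are $\Omega(k^{-2})$.*

**Proof.** Index $U_*$ by $N$. Let $j$ be its first column with a nonzero entry below the diagonal, say in row $i$. By (3) and (5), $\|F^k\|\asymp(w_j^k)^2$.

Consider a large $k$ with $w_j^{k+1}<w_j^k$. Put $\delta=(w_j^k)^2$ and $Dv=v^{k+1}-v^k$. By Corollary 2.3 and (4), the vectors $\xi^k$, $\xi^{k+1}$ and $D\xi$ are $O(\delta)$. Since $\Gamma(\xi^k)$, $\Gamma(\xi^{k+1})$ and $\Gamma'(\xi^k)D\xi$ all vanish,
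$$\Gamma'(0)(\xi^{k+1}-\xi^k-D\xi)=O(\delta^2).$$
The $u$-part of the vector in parentheses is zero, and its $p$-part is $Dw_N*Dw_N$. The derivative of $\Gamma$ with respect to $\omega$ vanishes at $0$. Hence
$$\operatorname{off}\big(U_*\operatorname{Diag}(Dw_N*Dw_N)U_*^T\big)=O(\delta^2).$$
By the choice of $j$, the $(i,j)$ entry on the left is $(U_*)_{ij}(Dw_j)^2$. Thus $Dw_j=O(\delta)$.

We conclude that $w_j^{k+1}\ge w_j^k-O((w_j^k)^2)$ for all large $k$. So $1/w_j^k$ increases by at most a constant in each step, and $p_j^k=\Omega(k^{-2})$. Corollary 2.3 gives both claims. ∎

### 3.2 A method that attains the bound

Let $\bar e=(e,0,e)$, partitioned like $F$.

**Theorem 3.2** *There are $\delta,\bar\nu>0$ with the following property. For each $\nu_0\in(0,\bar\nu]$, there is $v^0\in\mathcal D$ with $F^0=\nu_0\bar e$ from which the iteration*
$$\nu_{k+1}=\nu_k-\delta\nu_k^{3/2},\qquad F'(v^k)(v^{k+1}-v^k)=\nu_{k+1}\bar e-F^k$$
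*stays in $\mathcal D$, satisfies (5), and has $\|F^k\|\asymp k^{-2}$.*

**Proof.** Take $\xi^0=\Psi^{-1}(\nu_0\bar e,0)$. By (3) and strict complementarity, it corresponds to a point of $\mathcal D$. We show by induction that $v^k\in\mathcal D$, that $\xi^k$ lies in a fixed neighborhood of $0$ on which $\Psi$ has a Lipschitz inverse, and that
$$\|F^k-\nu_k\bar e\|\le\delta\nu_k,\qquad\|F_N^k-\nu_ke\|\le\delta\nu_k^{3/2}.\tag{6}$$
Write $\nu=\nu_k$ and $Dv=v^{k+1}-v^k$. The constants in the inductive step are independent of $\nu$ and of $\delta\le1/2$.

By (4), $D\xi=O(\delta\nu)$. Logarithmic differentiation of $F_j=2p_jx_j$, together with (6), gives $Dp_j/p_j=O(\delta\sqrt\nu)$ for $j\in N$. Differentiating $\tau=\operatorname{off}(U\operatorname{Diag}(p)U^T)$ then gives $D\tau=O(\delta\nu^{3/2})$. Consider the curve
$$a\mapsto\big(\tau(u+aDu)/\nu,\ (w_N+aDw_N)/\sqrt\nu,\ \lambda+aD\lambda\big),\qquad a\in[0,1].\tag{7}$$
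Its first derivative is $O(\delta\sqrt\nu)$ and its second derivative is $O(\delta^2\nu)$. It stays in a fixed compact subset of the domain in (R2).

By (R1), (R2), (2) and (3), the second derivative of $F(v^k+aDv)$ is therefore $O(\delta^2\nu)$. That of $F_N(v^k+aDv)$ is $O(\delta^2\nu^2)$, because $F_N/\nu$ is an analytic function of (7). Hence
$$F(v^k+aDv)=(1-a)F^k+a\nu_{k+1}\bar e+O(\delta^2\nu),$$
with error $O(\delta^2\nu^2)$ in the $N$-block.

For small $\delta$ and $\bar\nu$, this proves (6) at $k+1$. The vector $w$ and the entries of $F$ indexed by $J$ stay positive along the step, so $v^{k+1}\in\mathcal D$. The same estimates give $\xi^{k+1}=O(\nu)$, which completes the induction. Finally, (6) implies (5), and $\nu_{k+1}^{-1/2}-\nu_k^{-1/2}\to\delta/2$. ∎

## 4 The Potential Reduction Algorithm

We now turn to the uncentered direction $\Delta v=-F'(v)^{-1}F(v)$. We first expand $F$ along this direction. We then derive bounds that hold on all problems satisfying Assumptions 1–3, and finally compute exact exponents.

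### 4.1 The residual along the Newton direction

A *Newton sequence* is a sequence in $\mathcal D$ with $v^{k+1}=v^k+\alpha_k\Delta v^k$ and $\alpha_k\in(0,1]$. In this subsection, we consider a Newton sequence such that
$$F^k\to0\qquad\text{and}\qquad\sum_k\alpha_k\|F^k\|<\infty.\tag{8}$$
We put $\pi_k=\prod_{l<k}(1-\alpha_l/2)^2$. No neighborhood condition is assumed, and the next lemma takes its place.

**Lemma 4.1** *There is $\bar p>0$ such that $p^k/\pi_k\to\bar p$. Moreover, $u^k$ and $\Delta u^k$ are $O(\pi_k)$, and $\Delta p_j^k/p_j^k\to-1$ for $j\in N$. In particular, $\pi_k\to0$, $\sum_k\alpha_k=\infty$, and $f(v^k)-f^*\asymp\pi_k$.*

**Proof.** By (4), $\Delta\xi=-\Psi'(\xi)^{-1}\Psi(\xi)$. The analytic map $\xi\mapsto\xi-\Psi'(\xi)^{-1}\Psi(\xi)$ has zero derivative at $0$. It also vanishes on the subspace $\{u=0,\ p=0\}$, because $\Psi$ is linear there: $F_N$, $F_\lambda$ and $\Gamma$ are zero, and (R1) applies to $F_B$ and $F_y$. The mean value inequality gives
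$$\Delta\xi=-\xi+O\big(\|\xi\|(\|u\|+\|p\|)\big).\tag{9}$$

For $j\in N$, the Newton equation for $F_j=2p_jx_j$ gives $\Delta p_j/p_j=-1+O(\|F\|)$. Since $w_j$ is updated linearly,
$$p_j^{k+1}=p_j^k(1-\alpha_k/2)^2\big(1+O(\alpha_k\|F^k\|)\big).$$
By (8), $p_j^k/\pi_k$ has a positive limit.

Put $b_k=\|u^k\|/\pi_k$. From (9) and $(1-\alpha_k/2)^2\ge\max\{1-\alpha_k,1/4\}$, we get
$$b_{k+1}+1\le(b_k+1)\big(1+O(\alpha_k\|F^k\|)\big).$$
So $b_k$ is bounded. The remaining claims follow from (9) and Corollary 2.3. ∎

Write $F^k(a)=F(v^k+a\Delta v^k)$.

**Lemma 4.2** *For large $k$, we have $w^k+a\Delta w^k>0$ for all $a\in[0,1]$, and the following hold uniformly in $a\in[0,1]$.*

*(a) There is a continuous vector function $g(a)$, nowhere zero on $[0,1]$, such that*
$$F^k(a)=(1-a)F^k+a^2\big(g(a)+o(1)\big).$$

*(b) We have $F_i^k(a)=(1-a+O(a^2))F_i^k$ for $i\in N$. If $z^*<0$, the same holds for the entries of $F_\lambda$.*

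*(c) The derivative of $f(v^k+a\Delta v^k)$ with respect to $a$ is $O(\pi_k)$.*

**Proof.** Positivity of $w$ follows from Lemma 4.1. Let $\bar\tau=\operatorname{off}(U_*\operatorname{Diag}(\bar p)U_*^T)$. Since $U_*\ne I$ and $\bar p>0$, we have $\bar\tau\ne0$.

Consider the curve (7) with $Dv=\Delta v^k$ and $\nu=\pi_k$. Lemma 4.1 and $\Delta U^k\to0$ give $\tau(u^k)/\pi_k\to\bar\tau$ and $\Delta\tau^k/\pi_k\to-\bar\tau$. The second derivative of the curve is $O(\|\Delta u^k\|^2/\pi_k)=O(\pi_k)$. Hence the curves converge in $C^2[0,1]$ to
$$a\mapsto\big((1-a)\bar\tau,\ (1-a/2)\sqrt{\bar p},\ \lambda^*\big).$$
By (R2), the functions $U$, $x$ and $\omega$ along the Newton line also converge in $C^2[0,1]$. Denote the limits of $U$ and $\omega$ by $\bar U(a)$ and $\bar\omega(a)$. Since $\omega^k$ and $\Delta\omega^k$ tend to zero, $\bar\omega(0)=\bar\omega'(0)=0$. Thus $h(a)=\bar\omega(a)/a^2$ extends continuously to $[0,1]$.

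We claim that $h$ has no zero. By construction,
$$\operatorname{off}\big(\bar U(a)\operatorname{Diag}(\bar p)\bar U(a)^T\big)=\frac{1-a}{(1-a/2)^2}\,\bar\tau=\Big(1-\frac{a^2}{(2-a)^2}\Big)\bar\tau.\tag{10}$$
If $h(a)=0$ for some $a>0$, then (R3) gives $\bar U(a)=U_*$, and the left side equals $\bar\tau$. If $h(0)=0$, then (R3) gives $\bar U(a)=U_*+o(a^2)$ as $a\to0$, and the left side is $\bar\tau+o(a^2)$. Both cases contradict (10).

Let $\Lambda$ be the linear map $\omega\mapsto F$ on $\{u=0,\ p=0\}$. It is injective by Lemma 2.2, and only its $B$- and $y$-blocks can be nonzero. By (R1), these blocks of $F^k(a)$ converge in $C^2$ to those of $\Lambda\bar\omega(a)$. By (2) and (3), the first two derivatives of $F_N$ and $z$ along the line are $O(\pi_k)$. The same holds for $y$ and $\lambda$, and hence for $f$ and $F_\lambda$. Taylor's formula, with $(F^k)'(0)=-F^k$, now proves (a) with $g=\Lambda h$. These bounds also prove (c), and they prove (b) for $i\in N$ because $F_i^k\asymp\pi_k$.

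Finally, suppose $z^*<0$. The Newton equation gives $\Delta\lambda_i=-\lambda_i(1+\Delta z_i/z_i)=O(\lambda_i)$. The second derivative of $\lambda_iz_i$ along the line is then $O(\pi_k\lambda_i^k)=O(|\lambda_i^kz_i^k|)$. This completes (b). ∎

Part (a) implies
$$\alpha_k^2=O(\|F^k\|+\|F^{k+1}\|),\tag{11}$$
so $\alpha_k\to0$. From now on, $g$ denotes the nonzero vector $g(0)$, which we call the *defect* of the sequence. Choose $k_0$ such that $\alpha_k\le1/2$ for $k\ge k_0$, and put $\mu_k=\prod_{k_0\le l<k}(1-\alpha_l)$. Then
$$F^{k+1}=(1-\alpha_k)F^k+\alpha_k^2(g+o(1)),\qquad\frac{F^{k+1}}{\mu_{k+1}}=\frac{F^k}{\mu_k}+\frac{\alpha_k^2}{\mu_{k+1}}(g+o(1)).\tag{12}$$

### 4.2 Lower and upper bounds

**Theorem 4.3** *A Newton sequence satisfying (8) has $\|F^k\|=\Omega(1/k)$. Consequently, every Newton sequence has $\sum_k\|F^k\|=\infty$.*

**Proof.** Put $\psi_k=g^TF^k/\|g\|^2$. By (12), for large $k$,
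$$\psi_{k+1}\ge(1-\alpha_k)\psi_k+\alpha_k^2/2.$$
If $\psi_k>0$ for some large $k$, then all later terms are positive. Minimizing the right side over $\alpha_k$ gives $\psi_{k+1}\ge\psi_k-\psi_k^2/2$. Since $\psi_k\to0$, it follows that $\psi_k=\Omega(1/k)$.

Otherwise $\psi_k\le0$ for all large $k$. Dividing the displayed inequality by $\mu_{k+1}$ and summing shows that $\sum_k\alpha_k^2/\mu_{k+1}<\infty$. We also have
$$\mu_{k+1}^{-1/2}-\mu_k^{-1/2}\le\alpha_k\mu_{k+1}^{-1/2}.$$
The Cauchy–Schwarz inequality gives $\mu_k^{-1/2}=O(\sqrt k)$. Hence $\|F^k\|\ge c\pi_k\ge c'\mu_k=\Omega(1/k)$.

For the last claim, summable residuals would imply (8), and so would contradict the first claim. ∎

We next apply these results to the Armijo rule. Put $t_k=\sum_{l<k}\alpha_l$ and $m_k=\min_{i\in J}F_i^k$, and define
$$H_k(a)=2\zeta\log\frac{\|F^k(a)\|}{(1-a)\|F^k\|}-\sum_{i\in J}\log\frac{F_i^k(a)}{(1-a)F_i^k}.$$

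**Lemma 4.4** *Every run of Algorithm PR has the following properties.*

*(a) Condition (8) holds, $\|F^k\|=O(e^{-\sigma t_k})$, $\sum_k\alpha_k^2<\infty$, and $\pi_k\asymp\mu_k\asymp e^{-t_k}$.*

*(b) For large $k$ and $a\le1/2$, the trial point lies in $\Xi$ whenever all $F_i^k(\cdot)$, $i\in J$, are positive on $[0,a]$. For a trial point in $\Xi$, the Armijo test takes the form*
$$H_k(a)\le\big(\gamma+O(a+\pi_k)\big)a.\tag{13}$$

*(c) For large $k$, $\alpha_k\ge c\,m_k$.*

**Proof.** Proposition 2.1(c) gives $\mathcal M(v^k)\le\mathcal M(v^0)-\sigma\beta t_k$. Since $f\ge f^*$ and $F_i\le\|F\|$, we obtain
$$m_k\ge c\|F^k\|^{1+\beta}e^{\sigma\beta t_k}.\tag{14}$$
As $m_k\le\|F^k\|$, this yields $\|F^k\|=O(e^{-\sigma t_k})$. For every $\theta>0$, the series $\sum_k\alpha_ke^{-\theta t_k}$ converges by comparison with an integral, so (8) holds. Now (11) gives $\alpha_k=O(e^{-\sigma t_k/2})$, and hence $\sum_k\alpha_k^2<\infty$. Taking logarithms of $\pi_k$ and $\mu_k$ completes (a).

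If the entries indexed by $J$ stay positive, no entry of $\lambda$ or $z$ can change sign. Also, $f$ stays within $O(\pi_k)$ of $f^*\le f^+-1$. So the trial point lies in $\Xi$. By Lemma 4.2(c), the change in $\mathcal M$ is $\beta\log(1-a)+H_k(a)+O(a\pi_k)$, and $\nabla\mathcal M^T\Delta v^k=-\beta+O(\pi_k)$. This proves (b).

For $a\le cm_k$ with $c$ small, Lemma 4.2(a) gives the required positivity and $H_k(a)=O(a^2/m_k)\le\gamma a/2$. All such steps are acceptable for large $k$, which proves (c). ∎

Let $K(\varepsilon)$ be the first $k$ with $\|F^k\|\le\varepsilon$.

**Theorem 4.5** *For every $v^0\in\mathcal D$, $\zeta>n$ and $\sigma,\rho\in(0,1)$, Algorithm PR satisfies*
$$K(\varepsilon)=\Omega(1/\varepsilon)\qquad\text{and}\qquad K(\varepsilon)=O(\varepsilon^{-1-\gamma})\qquad(\varepsilon\to0).$$
*Moreover, $f(v^k)-f^*=\Omega(k^{-1/\sigma})$.*

**Proof.** The lower bound follows from Theorem 4.3 and Lemma 4.4(a). So does the last claim, since $f(v^k)-f^*\asymp e^{-t_k}\ge c\|F^k\|^{1/\sigma}$.

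For the upper bound, consider a large $k$ with $\|F^k\|>\varepsilon$. Since also $\|F^k\|\ge ce^{-t_k}$, Lemma 4.4(c) and (14) give
$$\alpha_k\ge c\max\{e^{-(1+\gamma)t_k},\ \varepsilon^{1+\beta}e^{\sigma\beta t_k}\}.$$
For each integer $j\ge0$, the step-sizes with $t_k\in[j,j+1)$ sum to at most $2$. The number of indices under consideration is therefore at most a constant times
$$\sum_{j\le\log(1/\varepsilon)}e^{(1+\gamma)j}+\varepsilon^{-1-\beta}\sum_{j>\log(1/\varepsilon)}e^{-\sigma\beta j}=O(\varepsilon^{-1-\gamma}).\qquad∎$$

### 4.3 Exact exponents

When the constraints $z\le0$ are inactive at the solution, the signs of the block $g_B$ of the defect separate two kinds of behavior.

**Theorem 4.6** *Suppose that $z^*<0$, and consider a run of Algorithm PR for which $g_B$ has no zero entry.*

*(a) If $g_B>0$, then $\|F^k\|\asymp1/k$.*

*(b) Otherwise, there is an integer $q\ge1$, at most the number of negative entries of $g_B$, such that*
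$$f(v^k)-f^*\asymp\|F^k\|=k^{-1/E(\gamma/q)+o(1)}.$$

**Proof.** By Lemmas 4.2(b) and 4.4(a), every entry of $F_N^k$ and $F_\lambda^k$ is $\asymp\mu_k$. Put $\chi_k=\sum_{k_0\le l<k}\alpha_l^2/\mu_{l+1}$. We distinguish two cases, which turn out to be (a) and (b).

*Case 1: $\chi_k\to\infty$.* Put $\eta_k=\mu_k\chi_k$. By (12),
$$F^k=\eta_k(g+o(1)),\qquad\eta_{k+1}=\eta_k-\alpha_k(\eta_k-\alpha_k).$$
Since $F_B^k>0$, we must have $g_B>0$. For trial steps $a$ tending to zero with $k$, Lemma 4.2 gives the positivity required in Lemma 4.4(b), and
$$H_k(a)=(2\zeta-s+o(1))\log(1+a^2/\eta_k)+O(a^2).$$
By (13), all $a\le c\eta_k$ are acceptable when $c$ is small. The same test forces $\alpha_k^2/\eta_k\to0$, and then
$$c'\eta_k\le\alpha_k\le\Big(\frac{\gamma}{2\zeta-s}+o(1)\Big)\eta_k.$$
Since $\gamma<2\zeta-s$, we get $\eta_k-\eta_{k+1}\asymp\eta_k^2$. Thus $\|F^k\|\asymp\eta_k\asymp1/k$.

*Case 2: $\chi_k\to\chi_\infty<\infty$.* By (12), $F^k/\mu_k$ converges. Hence $\|F^k\|\asymp\mu_k\asymp f(v^k)-f^*$. Let $Q$ be the set of $i\in B$ with $F_i^k/\mu_k\to0$, and let $q=|Q|$. If $Q$ were empty, Lemma 4.4(c) would give $\alpha_k\ge c\mu_k$, and $\sum_k\alpha_k=\infty$ would force $\chi_\infty=\infty$. So $q\ge1$.

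In this case put $\eta_k=\mu_k(\chi_\infty-\chi_k)$. Then
$$0<\eta_k=o(\mu_k),\qquad\eta_{k+1}=\eta_k-\alpha_k(\eta_k+\alpha_k).\tag{15}$$
For $i\in Q$, summing (12) from $k$ to infinity gives $F_i^k=-(g_i+o(1))\eta_k$. In particular, $g_i<0$.

We now locate the accepted step. By (15), $\alpha_k^2<\eta_k$. For a trial point in $\Xi$ with $a^2\le\eta_k$, each $i\in Q$ contributes
$$-\log\big(1-(1+o(1))a^2/\eta_k\big)$$
to $H_k(a)$. All other terms are $O(a^2/\mu_k)=o(a^2/\eta_k)$. Therefore $H_k(\alpha_k)\ge(q+o(1))\alpha_k^2/\eta_k$. If $a=O(\eta_k)$, then the trial point lies in $\Xi$ by Lemma 4.4(b), and $H_k(a)=(q+o(1))a^2/\eta_k$. With $\hat\gamma=\gamma/q$, the acceptance of $\alpha_k$ and the rejection of $\alpha_k/\rho$ thus give
$$(\rho-o(1))\,\hat\gamma\eta_k\le\alpha_k\le(1+o(1))\,\hat\gamma\eta_k.\tag{16}$$

Let *phase $j$* consist of the indices $k$ with $\hat\gamma\eta_k\in(\rho^j,\rho^{j-1}]$. Fix a large $j$ and put $\theta_k=\hat\gamma\eta_k/\rho^j$. By (15),
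$$\alpha_k=\frac{\theta_k-\theta_{k+1}}{\theta_k+\hat\gamma\,\alpha_k/\rho^j}.$$
During the phase, $\theta_k$ decreases through $(1,1/\rho]$ in increments of size $O(\rho^j)$. The number $\alpha_k/\rho^j$ is an integer power of $\rho$. By (16), it equals $1$ unless $\theta_k$ is within $o(1)$ of an endpoint of this interval. The exceptional indices contribute $o(1)$ to the sum of the step-sizes, and the others form a Riemann sum. As $j\to\infty$, the sum of the step-sizes in phase $j$ therefore tends to
$$\ell\equiv\int_1^{1/\rho}\frac{d\theta}{\theta+\hat\gamma}=\log\frac{\hat\gamma+1/\rho}{\hat\gamma+1}.$$
Each step-size in the phase is $\asymp\rho^j$, so the phase has $\asymp\rho^{-j}$ iterations. For $k$ in phase $j$, it follows that $t_k=(\ell+o(1))j$ and $\log k=j\log(1/\rho)+O(1)$. Since $\|F^k\|\asymp e^{-t_k}$, this proves (b). ∎

## 5 Examples and Discussion

In this section, we show that both cases of Theorem 4.6 occur for every $n\ge3$.

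In general, the defect may depend on the run through $\bar p$. When $r=2$, it does not. Indeed, indexing $U$ and $Z$ by $\{1,2\}$, the relation $U^TZU=\operatorname{Diag}(x)$ gives $Z_{21}=-U_{21}Z_{22}$. Hence (10) yields $h(0)=-Z_{21}^*/4$. Taking diagonals in (3) at $u=0$, we find
$$\big(L_1^{-T}*L_1^{-T}\big)\,g_B=Z_{21}^*\,\big((V_*)_{i1}(V_*)_{i2}\big)_{i\in B}.\tag{17}$$

**Theorem 5.1** *For each $n\ge3$, there are two problems of order $n$, with integer data and satisfying Assumptions 1–3, on which the following holds for every $v^0\in\mathcal D$ and all parameters $\zeta,\sigma,\rho$ of Algorithm PR.*

*(a) On the first, $K(\varepsilon)=\Theta(1/\varepsilon)$.*

*(b) On the second, $K(\varepsilon)=\varepsilon^{-E(\gamma)+o(1)}$. The same estimate holds for the number of iterations needed to reach $f-f^*\le\varepsilon$.*

**Proof.** Let $W$ be an $(n-2)\times2$ matrix with entries $\pm1$, and put
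$$V_*=\begin{bmatrix}W\\I\end{bmatrix},\quad Z^*=\begin{bmatrix}1&-1/2\\-1/2&1\end{bmatrix},\quad X^*=V_*Z^*V_*^T,\quad S^*=\begin{bmatrix}I&-W\\-W^T&W^TW\end{bmatrix}.$$
Take $m=0$, $d=\operatorname{diag}(X^*)$ and $C=-S^*-I$. These data are integers. The points $X=4I$ and $z=-e/2$ are strictly feasible. Since $S^*V_*=0$, the pair $X^*$, $z^*=-e$ is optimal and strictly complementary.

Every primal solution has the form $V_*ZV_*^T$ and has diagonal $d$. The last two diagonal equations fix $\operatorname{diag}(Z)$, and the first fixes $Z_{21}$. Every dual solution satisfies $\operatorname{Diag}(z-z^*)V_*=0$, and $V_*$ has no zero row. So both solutions are unique. Assumption 3 holds by inspection.

Here $L_1=I$, so (17) gives $g_i=-W_{i1}W_{i2}/2$ for $i\in B$. For (a), let every row of $W$ be $(1,-1)$, so that $g_B>0$. For (b), change the first row to $(-1,-1)$. Then $g_B$ has exactly one negative entry and no zero entry, which forces $q=1$. Theorem 4.6 gives both claims. ∎

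By (1), $E(\gamma)\to1+\gamma$ as $\rho\to1$. Thus neither exponent in the bounds on $K(\varepsilon)$ in Theorem 4.5 can be replaced by a better one that is independent of $\rho$.

For $n=3$, the second problem has $d=e$ and $C=-ee^T-I$. It is the maxcut relaxation of a triangle, written in the form (P). Its data are invariant under permutations, so the slow convergence does not come from a poor choice of elimination order. With $\zeta=6$, $\sigma=0.1$ and $\rho=1/2$, its exponent is $E(5.4)\approx4.77$.

## 6 Concluding Remarks

Under Assumptions 1–3, the global convergence theorem for Algorithm PR can be supplemented by an iteration bound polynomial in $1/\varepsilon$, but on no problem by a bound smaller than order $1/\varepsilon$. Centering lowers the count to order $\varepsilon^{-1/2}$ near the solution, and this is optimal among methods satisfying (5). A linearly convergent method in these variables must therefore give up one of the conditions in (5) or leave $\mathcal D$.

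Our bounds are asymptotic and do not address the first-order algorithm of [3]. For fixed $\rho$, they place the worst-case exponent in $[E(\gamma),1+\gamma]$, and we do not know whether it equals $E(\gamma)$. Problems with a rank-one or non-unique solution, and problems without strict complementarity, also remain open.
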